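# Fitting Flats in High Dimensions: Additive Overhead, and a Near-Linear Exponent for Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in $\mathbb{R}^d$, we seek a $k$-flat that minimizes the largest distance to the points. Har-Peled and Varadarajan compute a $(1+\varepsilon)$-approximation in time $nd$ times a factor doubly exponential in $k$. We give two randomized real-RAM algorithms in which the coefficient of $nd$ is polynomial and the exponential term is additive. The first computes a $(1+\varepsilon)$-approximation in time $nd\,\mathrm{poly}(k/\varepsilon)+\exp(\tilde O(k^2/\varepsilon^3))$. The second computes an $O(1/\gamma)$-approximation in time $nd\,\mathrm{poly}(k)+\exp(\tilde O(k^{1+\gamma}))$, for any $0<\gamma\le1$. Thus, for large constant ratios, the exponent is nearly linear in $k$, although a $k$-flat in $\mathbb{R}^{2k}$ already has more than $k^2$ parameters. Under the Exponential Time Hypothesis, no constant ratio is achievable with exponent $k^{1-\delta}$, for any fixed $\delta>0$.

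## 1 Introduction

For a set $P$ of $n$ points in $\mathbb{R}^d$ and a flat $\mathcal F$, write $\mathcal{RD}(\mathcal F,P)=\max_{p\in P}\operatorname{dist}(\mathcal F,p)$. The smallest value of this quantity over all $k$-flats is the *$k$-flat radius* $R_k^{opt}(P)$. It is also studied under the names outer radius and $\ell_\infty$ subspace approximation. We regard $d$ as large, and ask how the cost of finding a good flat depends on $k$.

The exact problem is NP-hard already for lines [Meg90]. When $k$ is part of the input, polynomial time suffices for an $O(\sqrt{\log n})$-approximation [VVYZ07], but not for any constant ratio unless P = NP [Bri02]. Iwen and Krahmer [IK13] obtain the ratio $O(\sqrt{k\log n})$ in $\tilde O(ndk)$ time.

For small $k$, core-sets yield a $(1+\varepsilon)$-approximation in $dn^{\mathrm{poly}(k/\varepsilon)}$ time [HV02]. Har-Peled and Varadarajan [HV03] gave the first linear-time scheme, with running time $nd\exp(e^{O(k^2)}/\varepsilon^{2k+3})$. Panigrahy [Pan04] lowered this to $nd\exp(e^{O(k^2)}\varepsilon^{-2}\log\frac1\varepsilon)$, the best linear-time bound we know of in the literature. For the sum of distances, Clarkson and Woodruff [CW15] made the exponential term additive, but their result does not cover the maximum distance.

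These bounds raise two questions. Must the exponential multiply $nd$? And how small can the exponent be? Even for a constant ratio, the natural method reduces the dimension to about $k$ and enumerates a net of flats, which puts about $k^2$ in the exponent. We prove the following results. Both algorithms run on a real RAM and succeed with probability at least $2/3$.

- **Additive Overhead.** In Section 3 we compute a $(1+\varepsilon)$-approximation, for $0<\varepsilon\le1$, in time
$$nd\,\mathrm{poly}(k/\varepsilon)+\exp\bigl(O(k^2\varepsilon^{-3}\log^3(2k/\varepsilon))\bigr).$$

- **A Near-Linear Exponent.** In Section 5 we compute an $O(1/\gamma)$-approximation, for $0<\gamma\le1$, in time
$$nd\,\mathrm{poly}(k)+\exp\bigl(O(k^{1+\gamma}\log^{11}(2k))\bigr).$$
The constant in the ratio is absolute but large. Section 4 shows that, under the Exponential Time Hypothesis (ETH), no constant ratio allows the exponent $k^{1-\delta}$ for a fixed $\delta>0$.

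The second algorithm is the main contribution. It never locates the optimal flat. Instead it learns a Gaussian distribution whose samples span the normal space of some good flat. If the current Gaussian is unsuitable, then interpolating between it and the Gaussian on the optimal normal space gives a linear inequality that separates the two covariances. This inequality is determined by a few vectors, so it is cheap to guess, and matrix multiplicative weights needs only logarithmically many such inequalities.

This process controls the error only in the Euclidean norm. Pisier's $K$-convexity argument [Pis89] converts the error to the norm we need, at a logarithmic loss. We show that for orthogonally equivariant maps of $k^{\Theta(\gamma)}$ vectors, the loss is only $O(1/\gamma)$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The orthogonal projection onto a subspace $E$ is $\Pi_E$, and $\log$ is to base 2. Our real RAM can evaluate elementary functions, sample Gaussians, and diagonalize symmetric matrices in polynomial time. We round only bounded numbers, by binary search.

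We assume $k\ge1$, translate $P$ so that $0\in P$, and put $R=R_k^{opt}(P)$. We also assume $R>0$, since otherwise Gram–Schmidt solves the problem. Translating an optimal flat to the origin shows that some linear $k$-subspace has radius at most $2R$.

### 2.1 A Small Subspace

**Lemma 2.1** *In $nd\,\mathrm{poly}(k)$ time we can compute a number $h\in[R,2^{k+1}R]$ and a subspace $V$, spanned by points of $P$, with $\mathcal{RD}(V,P)\le8R$. Its dimension $D$ satisfies $k<D=O(k\log 2k)$.*

*Proof:* Start with $V_0=\{0\}$, and obtain $V_{j+1}$ by adding to $V_j$ the point of $P$ furthest from it. Let $\sigma_j=\mathcal{RD}(V_j,P)$, and stop early if $\sigma_j=0$. By [HV03, Lemma 5.2], $h=\sigma_k$ is at most $2^{k+1}R$.

DeVore, Petrova and Wojtaszczyk [DPW13, Theorem 3.2, with $K=2k$ and $m=k$] show that $\sigma_{j+2k}^2\le2\rho\,\sigma_j$ whenever some linear $k$-subspace has radius at most $\rho$. Take $\rho=2R$. Then every $2k$ steps replace $\sigma_j/4R$ by at most its square root, so $2k\lceil\log 2k\rceil$ further steps suffice. ∎

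### 2.2 Shrinking the Long Directions

**Lemma 2.2** *Suppose $R\le1$. Given $\lambda\ge1$, put $\Lambda=28D^{3/2}\lambda$. In $nd\,\mathrm{poly}(k)$ time we can compute an invertible linear map $S$ with $\|S\|\le1$, and the set $SP$, such that:*

*(i) $\|Sp\|\le\Lambda$ for all $p\in P$.*

*(ii) If $\rho=\mathcal{RD}(\mathcal F,SP)<\lambda$, then $\mathcal{RD}(S^{-1}\mathcal F,P)\le\rho/\sqrt{1-\rho^2/\lambda^2}$.*

*Proof:* The barycentric spanner algorithm [AK08] uses $\mathrm{poly}(D)$ linear optimizations over $\Pi_VP$ to find $b_1,\dots,b_D\in P$ such that each $p\in P$ satisfies $\Pi_Vp=\sum c_i\Pi_Vb_i$ with $|c_i|\le2$. Set
$$S=\Bigl(I+\frac1{4D\lambda^2}\sum_ib_ib_i^\top\Bigr)^{-1/2}.$$
Both $S$ and $S^{-1}$ differ from $I$ by a matrix of rank at most $D$, so they can be applied in $O(dD)$ time. We have $\|Sb_i\|\le2\sqrt D\lambda$ and $\|p-\sum c_ib_i\|\le8(2D+1)$. This gives (i).

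Let $y$ be a unit normal of $\mathcal F$, with $\langle y,\cdot\rangle=t$ on $\mathcal F$, and let $x=Sy$. Then $\langle x,\cdot\rangle=t$ on $S^{-1}\mathcal F$, and up to scaling every normal of $S^{-1}\mathcal F$ arises in this way. All $p\in P$ satisfy $|\langle x,p\rangle-t|\le\rho$. Since $0\in P$, it follows that $|\langle x,b_i\rangle|\le2\rho$. Hence $1=x^\top S^{-2}x\le\|x\|^2+\rho^2/\lambda^2$, which gives (ii). ∎

Both algorithms begin as follows. We try the $O(k/\varepsilon)$ values $r=h(1+\varepsilon)^{-j}$ that are at least $h/2^{k+1}$. One of them lies in $[R,(1+\varepsilon)R]$. For each $r$ we scale $P$ by $1/r$ and apply Lemma 2.2, discarding $r$ if (i) fails. We then solve the resulting instance, map the answer back, and keep the best flat found. It suffices to analyze the correct $r$, for which the instance is normalized in the following sense.

**Definition 2.3** A set $P$ is *normalized* if $0\in P$, $R_k^{opt}(P)\le1$, and $\|p\|\le\Lambda$ for all $p\in P$.

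## 3 Additive Overhead

Let $\varepsilon\le1/5$ and $\lambda=2/\varepsilon$, so that $\Lambda=\mathrm{poly}(k/\varepsilon)$. A flat of radius $1+5\varepsilon$ for the normalized set yields a $(1+O(\varepsilon))$-approximation for the input. We therefore assume that $P$ is normalized. Call $p\in P$ a *violator* of $\mathcal F$ if $\operatorname{dist}(\mathcal F,p)>1+\varepsilon$.

We use the improvement step of [HV03], which moves a flat inside the affine hull of itself and a violator. As in [Pan04] we track a potential function; ours is a determinant.

Write an optimal flat as $\{a+Uz: z\in\mathbb{R}^k\}$, where $U$ has orthonormal columns and $U^\top a=0$. Then $\|a\|\le1$. For any flat $\mathcal F$, let $\Delta_{\mathcal F}\succeq0$ be the matrix of order $k+1$ with
$$\operatorname{dist}(\mathcal F,a+Uz)^2=v^\top\Delta_{\mathcal F}v,\qquad v=(z,1).$$
Put $\delta=\varepsilon^2/(1+\Lambda^2)$ and $\phi(\mathcal F)=\det(\Delta_{\mathcal F}+\delta I)$.

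**Lemma 3.1** *Given a $k$-flat $\mathcal F$ and a violator $p$, we can list $\exp(O(k\log(k/\varepsilon)))$ $k$-flats, in $d\,\mathrm{poly}(k)$ time each, one of which satisfies $\phi(\mathcal F')\le(1-\varepsilon/4)\phi(\mathcal F)$.*

*Proof:* Let $\mathcal H$ be the affine hull of $\mathcal F$ and $p$. Then $\Delta_{\mathcal H}\preceq\Delta_{\mathcal F}$. Let $p'=a+UU^\top p$ be the projection of $p$ onto the optimal flat, and let $c$ be the projection of $p'$ onto $\mathcal F$. We have $\|p-p'\|\le1$ and $\|p-c\|>1+\varepsilon$, so $\|p'-c\|\ge\varepsilon$. The triangle $pp'c$ has area at most $\|p'-c\|/2$, and therefore
$$\operatorname{dist}(\mathcal H,p')\le\|p'-c\|/(1+\varepsilon).$$

For $v=(U^\top p,1)$ this gives $v^\top\Delta_{\mathcal H}v\le(1-\varepsilon)v^\top\Delta_{\mathcal F}v$ and $v^\top\Delta_{\mathcal F}v\ge\delta\|v\|^2$. So all eigenvalues of $(\Delta_{\mathcal F}+\delta I)^{-1}(\Delta_{\mathcal H}+\delta I)$ are at most 1, and one is at most $1-\varepsilon/2$. Thus $\phi(\mathcal H)\le(1-\varepsilon/2)\phi(\mathcal F)$.

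Put $\eta=\sqrt{\varepsilon\delta/20}$. We list the flats $\mathcal F'=\{x\in\mathcal H:\langle u,x\rangle=t\}$, where $u$ ranges over an $\eta$-net of the unit vectors parallel to $\mathcal H$, and $t$ over an $\eta$-net of $[-1,1]$. By Pythagoras,
$$\Delta_{\mathcal F'}=\Delta_{\mathcal H}+ww^\top,\qquad w=(U^\top u,\ \langle u,a\rangle-t).$$
As $\dim\mathcal H=k+1$, some unit vector parallel to $\mathcal H$ is annihilated by $U^\top$. Hence some listed flat has $\|w\|^2\le5\eta^2$. For this flat, $\phi(\mathcal F')\le(1+\|w\|^2/\delta)\phi(\mathcal H)\le(1+\varepsilon/4)\phi(\mathcal H)$. ∎

The next lemma finds violators for many flats without reading $P$ once per flat. It uses a random projection and a lookup table, as in nearest-neighbor search [IM98]. The target dimension is independent of $n$ because we allow a small fraction of the distances to be distorted.

**Lemma 3.2** *Given at most $N\ge2$ flats of dimension $k$, we can, for each of them, either find a violator or accept it. With probability at least $1-1/N$, all accepted flats have radius at most $1+5\varepsilon$. The expected time is $nd\,\mathrm{poly}(s)+d\exp(O(s\log s))$, where $s=\Theta(k+\varepsilon^{-2}\log N)$.*

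*Proof:* Take $s\ge2k$, and let $\Gamma$ be an $s\times d$ matrix of independent centered Gaussians of variance $1/(s-k)$. Fix a flat $\mathcal F$ and a point $p$. The images under $\Gamma$ of the direction space of $\mathcal F$ and of a normal vector are independent. So $\operatorname{dist}(\Gamma\mathcal F,\Gamma p)^2$ is distributed as $\operatorname{dist}(\mathcal F,p)^2\chi^2_{s-k}/(s-k)$.

Call the pair *bad* if its distance changes by a factor outside $[1-\varepsilon/2,1+\varepsilon/2]$, or if $\|\Gamma p\|>2\Lambda$. By the $\chi^2$ tail bound, a suitable $s$ makes each pair bad with probability at most $N^{-2}$.

Put the points with $\|\Gamma p\|>2\Lambda$ in an overflow list. Bucket the others by the cell containing $\Gamma p$, in a grid whose cells have diameter $\varepsilon$. There are $\exp(O(s\log s))$ cells. For each $\mathcal F$, mark the cells whose centers are further than $1+3\varepsilon$ from $\Gamma\mathcal F$. Go through the overflow list and the marked buckets, computing true distances in $O(dk)$ time each. Stop at the first violator, and accept $\mathcal F$ if none is found.

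A non-violator is examined only if it forms a bad pair with $\mathcal F$, because $(1+\varepsilon)(1+\varepsilon/2)\le1+2\varepsilon$. So the expected total number of examinations is at most $N+n$. If $\mathcal{RD}(\mathcal F,P)>1+5\varepsilon$, then the point furthest from $\mathcal F$ lies in a marked bucket unless that pair is bad, because $(1+5\varepsilon)(1-\varepsilon/2)\ge1+4\varepsilon$. A union bound over the flats finishes the proof. ∎

**The Algorithm.** Choose $J=O(k\varepsilon^{-1}\log(k/\varepsilon))$ with $(1-\varepsilon/4)^J(1+\delta)^{k+1}<\delta^{k+1}$. We grow a tree of flats for at most $J$ levels, starting from any $k$-flat through the origin. At each level we apply Lemma 3.2, with fresh randomness, to all flats of that level. If a flat is accepted, we return it. Otherwise every flat has a violator, and its children are the flats listed by Lemma 3.1. The tree has at most $N=\exp(O(k^2\varepsilon^{-1}\log^2(k/\varepsilon)))$ nodes, and we take $N\ge100J$.

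**Proof of Correctness.** The root has $\Delta\preceq I$, so its potential is at most $(1+\delta)^{k+1}$. Every flat has potential at least $\delta^{k+1}$. If $J$ levels passed without an acceptance, Lemma 3.1 would give a path violating this bound. So a flat is returned, and with probability at least $0.99$ its radius is at most $1+5\varepsilon$.

**Removing the Factor $d$.** The expected time so far is $nd\,\mathrm{poly}(k/\varepsilon)+dB$, where $B=\exp(O(k^2\varepsilon^{-3}\log^3(k/\varepsilon)))$. If $n\ge B$, the first term absorbs the second.

If $n<B$, we first apply a sparse subspace embedding $\Omega$ to the input [MM13, NN13]. It has $O(n^2/\varepsilon^2)$ rows and one nonzero entry per column. With probability $0.99$ it preserves all norms on $\operatorname{span}P$ within a factor $1\pm\varepsilon$. We solve the problem for $\Omega P$ in $\mathrm{poly}(B)$ time and project the answer onto $\operatorname{span}\Omega P$. We then express $k+1$ points spanning the projected flat as linear combinations of $\Omega P$, and form the same combinations of $P$ in $O(ndk)$ time. Any $k$-flat through these points loses only another factor $1+O(\varepsilon)$.

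Rescaling $\varepsilon$, and stopping at ten times the expected running time, we obtain:

**Theorem 3.3** *For $n$ points $P\subset\mathbb{R}^d$, $1\le k<d$ and $0<\varepsilon\le1$, a randomized real-RAM algorithm finds, with probability at least $2/3$, a $k$-flat of radius at most $(1+\varepsilon)R_k^{opt}(P)$ in time*
$$nd\,\mathrm{poly}(k/\varepsilon)+\exp\bigl(O(k^2\varepsilon^{-3}\log^3(2k/\varepsilon))\bigr).$$

For fixed $k$, the additive term depends on $\varepsilon$ more heavily than the factor in [Pan04]. This is the price of the table. When $n$ is small, one can avoid it by scanning $P$ at each node of the tree.

## 4 A Lower Bound

Before lowering the exponent for constant ratios, we show how far it can go. The reduction is of the familiar kind from two-prover games to norm maximization (compare [Bri02, VVYZ07]). We only need to keep the dimension almost linear. This section uses the ordinary bit model.

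A *projection game* is a bipartite graph with edge set $\mathcal E$ and no isolated vertices, in which each edge $f=(u,v)$ carries a partial map $\pi_f$ from labels of $u$ to labels of $v$. A labeling satisfies $f$ if $\pi_f$ sends the label of $u$ to that of $v$. For every fixed $\xi\in(0,1)$, Moshkovitz and Raz [MR10] reduce 3SAT instances of size $N$, in polynomial time, to games with $N^{1+o(1)}$ edges and a constant number $A$ of labels. Satisfiable formulas give satisfiable games. For unsatisfiable formulas, no labeling satisfies more than $\xi|\mathcal E|$ edges.

Take $\xi$ rational. Introduce a vector $x_u\in\mathbb{R}^A$ for each left vertex and a vector $y_e\in\mathbb{R}^A$ for each edge. Let $K$ be the symmetric polytope defined by
$$\|x_u\|_1\le\xi,\qquad\Bigl|\,y_e(b)-\frac1\xi\sum_{a:\pi_f(a)=b}x_u(a)\Bigr|\le\frac\xi A.$$
The second constraint is imposed for each label $b$ and each pair of edges $e$ and $f=(u,v)$ with the same right endpoint, including $e=f$. We can write $K=\{z:\langle p,z\rangle\le1\text{ for all }p\in P\}$ for a symmetric rational set $P$ of polynomial size, in dimension $d\le2A|\mathcal E|$. By symmetry,
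$$R_{d-1}^{opt}(P)=1/\max_{z\in K}\|z\|.$$

- **Case 1.** The formula is satisfiable. Let $x_u$ be $\xi$ times the indicator of the label of $u$, and let $y_e$ be the indicator of the label of the right endpoint of $e$. This is a point of $K$ with squared norm at least $|\mathcal E|$.

- **Case 2.** The formula is unsatisfiable. Take any point of $K$. For a right vertex $v$, let $\mu_v$ be the largest $|y_e(b)|$ over edges $e$ at $v$ and labels $b$, and give $v$ a maximizing label. Give each left vertex $u$ a random label, equal to $a$ with probability at least $|x_u(a)|/\xi$. Each edge at $v$ is then satisfied with probability at least $\mu_v-\xi$, so $\sum_v\deg(v)\mu_v\le2\xi|\mathcal E|$. Since $\|y_e\|_1\le2$, the point has squared norm at most $4\xi|\mathcal E|+\xi^2|\mathcal E|\le5\xi|\mathcal E|$.

An $\alpha$-approximation distinguishes the two cases when $5\xi<1/\alpha^2$, and $k=d-1\le N^{1+o(1)}$. Under ETH, 3SAT instances of size $N$ cannot be decided in time $2^{N^{1-\Omega(1)}}$ [IPZ01]. Hence:

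**Theorem 4.1** *Assume ETH, or its randomized version for randomized algorithms. For any constants $\alpha\ge1$ and $\delta>0$, no algorithm $\alpha$-approximates $R_k^{opt}(P)$, for all $k$, in time $\exp(O(k^{1-\delta}))$ times a polynomial in the input size.*

## 5 A Near-Linear Exponent

Section 5.1 restates the problem in terms of normal spaces and collects three tools. Section 5.2 combines them into the learning procedure, and Section 5.3 gives the algorithm.

### 5.1 Preliminaries

Normalize with $\varepsilon=1$ and $\lambda=ck$, for a large constant $c$. Then $D\le\Lambda=\mathrm{poly}(k)$. The normalized points lie within distance 8 of $SV$, which we identify with $\mathbb{R}^D$. Project them onto it, move each by at most 1 to a grid point, remove duplicates, and divide by 3. The resulting set $Q\subset\mathbb{R}^D$ has $\exp(O(D\log\Lambda))$ points, each of norm at most $\Lambda$.

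**Definition 5.1** Let $\|x\|_Q=\max_{q\in Q}|\langle q,x\rangle|$. The *thickness* of a subspace $E$ is $\max_{q\in Q}\|\Pi_Eq\|$, which is also the maximum of $\|x\|_Q$ on the unit ball of $E$. For a $D\times D$ matrix $M$, let $\ell(M)=\mathbb E\|Mg\|_Q$, where $g$ is a standard Gaussian vector.

The normalized points lie within distance 2 of a linear $k$-subspace. Projecting it onto $SV$ and taking the orthogonal complement shows that some $(D-k)$-dimensional subspace has thickness at most 1. Conversely, a $(D-k)$-dimensional subspace of thickness $\rho$ has, as its complement in $SV$, a $k$-flat of radius at most $3\rho+9$.

Set $T=\lceil200k^{\gamma/3}\log^2\Lambda\rceil$, and let $L$ be the least even integer with $T^{(L-2)/8}\ge\Lambda$. Then $L\le4+8\log\Lambda/\log T$, and so
$$L=O(1/\gamma),\qquad L=O(\log\Lambda),\qquad T\ge(L+2)^2.$$
We will find a subspace of thickness $O(L)$. The lemmas below also apply inside any subspace of $\mathbb{R}^D$, with $Q$ replaced by its projection.

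We use two standard facts. First, a $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$. The second is Gordon's form of the Dvoretzky–Milman theorem [Gor85]. Let $|\cdot|\le b\|\cdot\|$ be a seminorm on $\mathbb{R}^D$, and let $G$ be a standard Gaussian $D\times m$ matrix. Then
$$\mathbb E|g|-b\sqrt m\le\mathbb E\min_{\|x\|=1}|Gx|\le\mathbb E\max_{\|x\|=1}|Gx|\le\mathbb E|g|+b\sqrt m.\tag{1}$$

**Definition 5.2** A matrix $M$ is an *$m$-generator* if $\|M\|\le1/20$, $\|M\|_F^2\ge m/4$, $\ell(M)\le5L\sqrt m$, and $\|M^\top q\|\le4$ for all $q\in Q$.

**Lemma 5.3** *Let $M$ be an $m$-generator and $G$ a standard Gaussian $D\times m$ matrix. With probability at least $4/5$, the range of $MG$ has dimension $m$ and thickness at most $450L$.*

*Proof:* By (1), $\mathbb E\max_{\|x\|=1}\|MGx\|_Q\le9L\sqrt m$. So this maximum exceeds $90L\sqrt m$ with probability at most $1/10$.

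The variance bound gives $\mathbb E\|Mg\|\ge\|M\|_F-\|M\|$, so (1) yields $\mathbb E\min_{\|x\|=1}\|MGx\|\ge0.4\sqrt m$. This minimum has variance at most $1/400$. It is therefore below $0.2\sqrt m$ with probability at most $1/16$. ∎

The second tool is matrix multiplicative weights [TRW05]. A *learner* for an unknown rank-$m$ projection $\Pi$ stores a symmetric matrix $A$, initially zero. Its *hypothesis* is $\Sigma=me^{-A}/\operatorname{tr}e^{-A}$. For $0<\beta\le1$, a *$\beta$-cut* is a symmetric matrix $H$ with $\|H\|\le1$ and $\langle H,\Sigma-\Pi\rangle\ge\beta m$. On receiving one, the learner adds $\beta H/2$ to $A$.

**Lemma 5.4** *The cuts received by a learner satisfy $\sum\beta^2\le4\ln D$.*

*Proof:* The quantity $\ln\operatorname{tr}e^{-A}+\langle A,\Pi\rangle/m$ starts at $\ln D$. It is never negative, since $\langle A,\Pi\rangle/m\ge\lambda_{\min}(A)$. By the Golden–Thompson inequality and $e^{-x}\le1-x+x^2$ for $|x|\le1$, a $\beta$-cut changes it by at most
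$$-\frac\beta{2m}\langle H,\Sigma-\Pi\rangle+\frac{\beta^2}4\le-\frac{\beta^2}4.\qquad∎$$

The third tool bounds the linear part of an equivariant map. The last step of its proof is the classical argument for Pisier's inequality [Pis89]. The first step uses equivariance to make the terms of degree above $L$ negligible.

**Lemma 5.5** *Let $Z:\mathbb{R}^{D\times T}\to\mathbb{R}^{D\times T}$ be Lipschitz, with $Z(GO)=Z(G)O$ for all orthogonal $O$. For a standard Gaussian $G$, let $g$ and $z$ be the first columns of $G$ and $Z(G)$, and let $M=\mathbb E[zg^\top]$. Then*
$$\ell(M)\le L\Bigl(\mathbb E\|z\|_Q+\sqrt{\mathbb E\|z\|^2}\Bigr).$$

*Proof:* Expand $f(g)=\mathbb E[z\mid g]$ as $\sum_jf_j$, where $f_j$ is the Hermite component of degree $j$. Then $f_1(g)=Mg$. Put $\varphi=\sum_{j>L}f_j$ and $\nu^2=\mathbb E\|\varphi(g)\|^2$.

By equivariance, $(Gx,Z(G)x)$ is distributed as $(g,z)$ for every unit $x\in\mathbb{R}^T$. Hence $\mathbb E\langle Z(G)x,\varphi(Gx)\rangle=\nu^2$. Averaging over a uniform unit vector $x$ gives
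$$\nu^2=\mathbb E\langle Z(G),\Psi(G)\rangle,\qquad\Psi(G)=\mathbb E_x[\varphi(Gx)x^\top].$$
Let $x'$ be an independent copy of $x$, and let $\rho=\langle x,x'\rangle$. Given $x$ and $x'$, the Gaussian vectors $Gx$ and $Gx'$ are $\rho$-correlated. Therefore
$$\mathbb E\|\Psi\|_F^2=\sum_{j>L}\mathbb E[\rho^{j+1}]\,\mathbb E\|f_j\|^2\le\nu^2\,\mathbb E\rho^{L+2}=\nu^2\prod_{i=0}^{L/2}\frac{2i+1}{T+2i}\le\nu^2T^{-(L+2)/4},$$
where the last step uses $T\ge(L+2)^2$. Since $\mathbb E\|Z(G)\|_F^2=T\,\mathbb E\|z\|^2$, Cauchy–Schwarz yields
$$\nu\le T^{-(L-2)/8}\sqrt{\mathbb E\|z\|^2}\le\sqrt{\mathbb E\|z\|^2}/\Lambda.$$

For $t\in[-1,1]$, consider the function
$$u_t(g)=\sum_{j\le L}t^jf_j(g)=\mathbb E_{g'}\,(f-\varphi)\bigl(tg+\sqrt{1-t^2}\,g'\bigr).$$
Jensen's inequality gives $\mathbb E\|u_t(g)\|_Q\le\mathbb E\|z\|_Q+\Lambda\nu$. Bernstein's inequality states that a real polynomial $\pi$ of degree at most $L$ has $|\pi'(0)|\le L\max_{[-1,1]}|\pi|$. By Hahn–Banach it also holds for polynomials with values in a seminormed space. Apply it to $t\mapsto u_t$ with the seminorm $\mathbb E\|\cdot\|_Q$. The derivative at zero is $f_1$, and the lemma follows. ∎

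### 5.2 Learning a Gaussian

As in [HV03], we first describe the algorithm with an oracle and count the bits it supplies. In this subsection $m>T$, and the oracle knows an $m$-dimensional subspace of thickness at most 1, with projection $\Pi$. The matrices $G,G'$ are independent standard Gaussian $D\times T$ matrices, and $\kappa=10^{-4}$.

For a probability vector $w$ on $Q$ and $Y\in\mathbb{R}^{D\times T}$, define
$$\Phi(Y)=\min_Z\Bigl\{\|Y-Z\|_F^2+\kappa T\max_{q}\|Z^\top q\|^2+\kappa m\sum_qw_q\|Z^\top q\|^2\Bigr\},\tag{2}$$
and let $Z(Y)$ be the unique minimizer. This is the Moreau envelope of a convex function. Hence $\Phi$ is convex, its gradient $2(Y-Z(Y))$ is 2-Lipschitz, and $Z(\cdot)$ is 1-Lipschitz. Also $Z(0)=0$, and uniqueness gives $Z(YO)=Z(Y)O$ for orthogonal $O$.

We will need Gaussian expectations of $Z$ or $\nabla\Phi$ multiplied by a linear function. These can be computed deterministically, to any accuracy $1/\mathrm{poly}(\Lambda)$, in time $\exp(O(DT\log\Lambda))$. To see this, note that the objective in (2) is strongly convex, and is $\mathrm{poly}(\Lambda)$-Lipschitz on balls of radius $\mathrm{poly}(\Lambda)$. Since $\|Z(Y)\|_F\le\|Y\|_F$, searching a grid of mesh $1/\mathrm{poly}(\Lambda)$ approximates $Z(Y)$. For the expectation, truncate at radius $\mathrm{poly}(\Lambda)$ and take a Riemann sum on such a grid. On each cell the density varies by a factor $1+1/\mathrm{poly}(\Lambda)$. Both grids have dimension at most $DT$.

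Let $\Sigma\succeq0$ have trace $m$. We say that $(\Sigma,w)$ *passes* if $\mathbb E\Phi(\Sigma^{1/2}G)\le9\kappa mT$, and that it *fails* otherwise.

**Lemma 5.6** *If $(\Sigma,w)$ passes, then in time $\exp(O(DT\log\Lambda))$ we can compute $M$ with*
$$\|M-\Sigma^{1/2}\|_F\le0.04\sqrt m,\qquad\ell(M)\le5L\sqrt m,\qquad\sum_qw_q\|M^\top q\|^2\le10.$$

*Proof:* Let $g$ and $z$ be the first columns of $G$ and $Z(\Sigma^{1/2}G)$. By equivariance, all pairs of corresponding columns have the same distribution. Bounding each of the three terms of (2) separately gives
$$\mathbb E\|z-\Sigma^{1/2}g\|^2\le9\kappa m,\qquad\mathbb E\|z\|_Q^2\le9m,\qquad\sum_qw_q\mathbb E\langle q,z\rangle^2\le9.$$
Let $M_0=\mathbb E[zg^\top]$. Bessel's inequality yields $\|M_0-\Sigma^{1/2}\|_F\le0.03\sqrt m$ and $\sum w_q\|M_0^\top q\|^2\le9$. From $\|Z(Y)\|_F\le\|Y\|_F$ we get $\mathbb E\|z\|^2\le m$. So Lemma 5.5, applied to $G\mapsto Z(\Sigma^{1/2}G)$, gives $\ell(M_0)\le4L\sqrt m$. Any $M$ with $\|M-M_0\|_F\le1/(100\Lambda)$ has the stated properties. ∎

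**Lemma 5.7** *If $(\Sigma,w)$ fails, then with $O(DT\log\Lambda)$ oracle bits and in time $\exp(O(DT\log\Lambda))$ we can compute a $(\kappa/4)$-cut.*

*Proof:* Since $\|\Pi q\|\le1$, we have $\max_q\|G^\top\Pi q\|\le\|\Pi G\|$ and $\mathbb E\|G^\top\Pi q\|^2\le T$. By (1) and the variance bound, $\mathbb E\|\Pi G\|^2\le(\sqrt m+\sqrt T)^2+1\le5m$. Taking $Z=Y$ in (2) now shows that $\mathbb E\Phi(\Pi G)\le6\kappa mT$.

Put $\sigma^2=\kappa/D$ and $\tilde\Phi(Y)=\mathbb E\Phi(Y+\sigma G')$. Then $0\le\tilde\Phi-\Phi\le\sigma^2DT\le\kappa mT$, and so
$$\mathbb E\tilde\Phi(\Sigma^{1/2}G)-\mathbb E\tilde\Phi(\Pi G)\ge2\kappa mT.\tag{3}$$
Write $\nabla_j^2$ for the Hessian with respect to the $j$-th column, and define
$$H(Y)=\frac1{2T}\sum_{j=1}^T\nabla_j^2\tilde\Phi(Y)=\frac1{2T\sigma}\,\mathbb E\bigl[\nabla\Phi(Y+\sigma G')\,G'^\top\bigr].$$
The two expressions agree by Gaussian integration by parts. The first shows that $0\preceq H(Y)\preceq I$. The second shows that $H$ is $(\sqrt D/\sigma)$-Lipschitz and that we can evaluate it.

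Now use Slepian's interpolation $Y_u=\sqrt u\,\Sigma^{1/2}G+\sqrt{1-u}\,\Pi G'$. Integration by parts gives
$$\frac d{du}\mathbb E\tilde\Phi(Y_u)=T\,\mathbb E\langle H(Y_u),\Sigma-\Pi\rangle.$$
By (3), for $u$ uniform in $[0,1]$, the variable $\langle H(Y_u),\Sigma-\Pi\rangle$ has mean at least $2\kappa m$. It never exceeds $m$. Since $\mathbb E\|Y_u\|_F^2=mT$, the event $\|Y_u\|_F^2>mT/\kappa$ contributes at most $\kappa m$ to the mean. Hence there is a matrix $Y$ with
$$\|Y\|_F^2\le mT/\kappa,\qquad\langle H(Y),\Sigma-\Pi\rangle\ge\kappa m.$$

The oracle supplies $Y$ to accuracy $1/\mathrm{poly}(\Lambda)$. From it we compute a symmetric $\tilde H$ with $\|\tilde H-H(Y)\|\le\kappa/4$. The trace norm of $\Sigma-\Pi$ is at most $2m$, so $\tilde H/2$ is a $(\kappa/4)$-cut. ∎

**Lemma 5.8** *With $O(DT\log^2\Lambda)$ oracle bits and in time $\exp(O(DT\log\Lambda))$, we can compute deterministically either an $m$-generator, or a subspace $U$ with $\dim U\le440m$ and $\langle\Pi_U,\Pi\rangle\ge m/4$.*

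*Proof:* Start a learner for $\Pi$ and proceed in phases. The hypothesis $\Sigma$ is fixed during a phase, in which we run the Hedge algorithm [FS97] with the points of $Q$ as experts. In round $i$, Hedge proposes a probability vector $w^i$. We compute $M_i$ from $(\Sigma,w^i)$ by Lemma 5.6, and expert $q$ gains $\|M_i^\top q\|^2\in[0,2m\Lambda^2]$. For gains in $[0,b]$, after $O(b^2\log2|Q|)$ rounds no expert's average gain exceeds that of Hedge by more than 1. Here this is $\mathrm{poly}(\Lambda)$ rounds.

At the start of the phase, the oracle names the first round in which $(\Sigma,w^i)$ fails, if there is one. In that round we obtain a cut from Lemma 5.7 and end the phase. If no round fails, let $M$ be the average of the $M_i$. By convexity,
$$\|M-\Sigma^{1/2}\|_F\le0.04\sqrt m,\qquad\ell(M)\le5L\sqrt m,\qquad\max_q\|M^\top q\|^2\le11.$$
In particular, $0.92m\le\|M\|_F^2\le1.1m$.

Write $M=M_{hi}+M_{lo}$, where $M_{lo}$ keeps the singular values that are at most $1/20$. Then $M_{lo}$ is $M$ multiplied on the right by an orthogonal projection. This increases neither $\|M^\top q\|$ nor, by Jensen's inequality, $\ell(M)$. So if $\|M_{lo}\|_F^2\ge m/4$, then $M_{lo}$ is an $m$-generator and we return it.

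Otherwise $\|M_{hi}\|_F^2\ge0.67m$. Let $U$ be the range of $M_{hi}$. Then $\dim U\le400\|M\|_F^2\le440m$, and
$$\langle\Pi_U,\Sigma\rangle=\|\Pi_U\Sigma^{1/2}\|_F^2\ge(\sqrt{0.67}-0.04)^2m\ge m/2.$$
The oracle says whether $\langle\Pi_U,\Pi\rangle\ge m/4$. If so, we return $U$. If not, $\Pi_U$ is a $\frac14$-cut, and we end the phase.

Every phase but the last gives the learner a cut with $\beta\ge\kappa/4$. By Lemma 5.4 there are $O(\log D)$ phases. ∎

### 5.2.1 Why the Second Outcome Helps

A generator has no large singular values, so it cannot supply directions that the solution must contain almost entirely. We will take those directions from a solution of the semidefinite relaxation of [VVYZ07]. A subspace $U$ returned by Lemma 5.8 shows that this solution gives too little weight to $U$, and so provides a cut.

### 5.3 The Algorithm

The procedure $\mathrm{Fit}(X,m)$ receives a subspace $X\subseteq\mathbb{R}^D$. The oracle knows an $m$-dimensional subspace $E\subseteq X$ of thickness at most 1. All computations take place in $X$, and the first call is $\mathrm{Fit}(\mathbb{R}^D,D-k)$.

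If $m\le T$, the oracle supplies a matrix within operator norm $1/(2\Lambda)$ of an orthonormal basis of $E$, using $O(DT\log\Lambda)$ bits. We return its range, which has dimension $m$ and thickness at most 3. Otherwise we start a learner for $\Pi_E$, with hypothesis $\Sigma$, and repeat the following steps.

1. While some $q$ has $q^\top\Sigma q>2$, give the learner $qq^\top/\Lambda^2$ as a $\frac1{m\Lambda^2}$-cut.

2. Let $W$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $1/4000$. If $\dim W\ge m$, return an $m$-dimensional subspace of $W$.

3. Put $m'=m-\dim W$ and $X'=X\cap W^\perp$. Since $\dim(E\cap X')\ge m'$, the oracle can fix an $m'$-dimensional subspace $E'\subseteq E\cap X'$. If $m'\le\max(T,m/T)$, return $W\oplus\mathrm{Fit}(X',m')$.

4. Apply Lemma 5.8 to $E'$ in $X'$. If it yields an $m'$-generator, return the sum of $W$ and the random subspace of Lemma 5.3. If it yields a subspace $U$, give the learner $-\Pi_U$ as a $\frac1{8T}$-cut.

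**Proof of Correctness.** The cuts in Step 1 are valid because $q^\top\Pi_Eq\le1$. In Step 4 we have $U\subseteq W^\perp$, so
$$\langle\Pi_U,\Sigma\rangle\le\frac{440m'}{4000}\le\frac{m'}8,\qquad\langle\Pi_U,\Pi_E\rangle\ge\langle\Pi_U,\Pi_{E'}\rangle\ge\frac{m'}4.$$
Since $m'>m/T$, this cut is valid too. By Lemma 5.4, a call makes $\mathrm{poly}(\Lambda)$ cuts in Step 1, which use no oracle bits, and $O(T^2\log D)$ cuts in Step 4. In particular, it terminates.

Each recursive call either divides $m$ by at least $T$ or reaches the base case. As $m\le\Lambda\le T^{(L-2)/8}$, there are at most $L$ calls. Every subspace $W$ satisfies $\|\Pi_Wq\|^2\le4000\,q^\top\Sigma q\le8000$.

The output is an orthogonal sum of at most $L$ such subspaces and at most one more, which comes from the base case or from Lemma 5.3. That last step is the only use of randomness. So with probability at least $4/5$, the output has dimension $D-k$ and thickness at most
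$$\sqrt{8000L+(450L)^2}\le460L.$$

**Removing the Oracle.** The number of bits used is
$$O(L\cdot T^2\log D\cdot DT\log^2\Lambda)=O(DT^3\log^4\Lambda)=O(k^{1+\gamma}\log^{11}2k).$$
The correct run takes time $\exp(O(DT\log\Lambda))$. We run the procedure on every bit string of this length, cutting each run off at that time bound, and keep the thinnest output of dimension $D-k$.

The resulting flat has radius $\rho\le1380L+9$ for the normalized set. Since $L=O(\log(ck))$, a large enough constant $c$ ensures $\rho\le\lambda/2$. Lemma 2.2 then loses a factor of at most 2, and the guess of $r$ loses another factor of at most 2. As $L=O(1/\gamma)$, we have proved:

**Theorem 5.9** *There is an absolute constant $C$ with the following property. For $n$ points $P\subset\mathbb{R}^d$, $1\le k<d$ and $0<\gamma\le1$, a randomized real-RAM algorithm finds, with probability at least $2/3$, a $k$-flat of radius at most $(C/\gamma)R_k^{opt}(P)$ in time*
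$$nd\,\mathrm{poly}(k)+\exp\bigl(O(k^{1+\gamma}\log^{11}(2k))\bigr).$$

The hidden constants do not depend on $\gamma$. Taking $\gamma=1/\log2k$ gives an $O(\log2k)$-approximation with additive term $\exp(O(k\log^{11}2k))$.

## 6 Conclusions

The exponential cost of fitting a flat can be separated from the size of the input. For large constant ratios, the power of $k$ in the exponent can also be brought arbitrarily close to 1, and under ETH it cannot be brought below 1.

Our near-linear exponent does not apply to ratios near 1. It would be interesting to find the smallest ratio that admits an exponent $k^{2-\Omega(1)}$, and to know whether one fixed ratio admits $\tilde O(k)$. Two further questions are whether Theorem 3.3 can be made deterministic, and whether its factor $\varepsilon^{-3}$ can be reduced.
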